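# Gibbs Texture Models with No Phase Transition at Any Parameter Value

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a $k$-parameter exponential family of translation-invariant Gibbs fields on $\mathbb Z^d$, $d\ge2$, with finitely many gray levels. We prove that its sufficient statistic can be changed by an arbitrarily small amount per site so that the new family has no phase transition anywhere in $\mathbb R^k$. The new statistic has finite range, in general very large, and involves more than pairs of sites. Every parameter gives a unique Gibbs measure, and correlations decay exponentially with constants independent of the parameter. In particular, finite-range interactions with no phase transition at any temperature are dense in the uniform norm.

We draw two consequences for model selection within the new family when $d=2$. Suppose that the full family is a candidate and that parameters are fitted in a slowly growing ball. For every large image, BIC then selects a model whose samples approximately reproduce the features of that image. For every ergodic texture of full support, BIC is almost surely within $O(1)$ of the log marginal likelihood.

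KEY WORDS AND PHRASES: BIC, Gibbs random fields, phase transition, weak mixing, texture synthesis, marker automorphism.

AMS CLASSIFICATION: primary – 60G60, 62M40; secondary – 82B26, 62F15, 37B10.

## 1 Introduction

A Gibbs texture model is built by choosing local features and using their spatial sums as the sufficient statistics of an exponential family (Cross and Jain, 1983; Zhu, Wu, and Mumford, 1998). Seymour and Ji (1996) showed that the criterion of Schwarz (1978) approximates the Bayes choice among such models, provided that the interactions are weak enough for a Dobrushin-type uniqueness condition to hold. Of the six synthetic textures in their paper, only the one with the weakest coupling meets that condition.

Pseudo-likelihood criteria remain consistent under phase transition (Ji and Seymour, 1996; Csiszár and Talata, 2006). No choice of criterion, however, repairs the main defect for synthesis. At a first-order transition, a whole region of feature values is produced by no pure phase, so samples from the fitted model need not resemble the data. Consistency of nonparametric synthesis has likewise been proved under mixing assumptions (Levina and Bickel, 2006).

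We ask whether an arbitrarily small adjustment of the features can remove the entire phase diagram. The adjustment must be made once, before any image is seen, and the result must still be a linear, translation-invariant, finite-range family on the same gray levels. We show that this is always possible. The main difficulty is that one statistic has to serve for all parameters, at temperatures arbitrarily close to zero.

The closest earlier result known to us is due to Israel (1986). In suitable spaces of long-range interactions, generic finite-dimensional subspaces avoid coexistence of translation-invariant equilibrium states. That theorem gives neither finite range, nor uniqueness among all Gibbs measures, nor decay of correlations. Fellows and Handcock (2017) share our statistical aim. They add a quadratic penalty on the global statistic, which gives up the local Markov property.

Our construction borrows several devices:

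- the helical ordering of Kramers and Wannier (1941);
- the synchronizing codes of Gilbert (1960);
- the marker automorphisms of Hedlund (1969) and Boyle, Lind, and Rudolph (1988), with Voronoi cells as in Lightwood (2003);
- the two-copy exchange of van den Berg (1993).

The final contour estimate is in the tradition of Peierls arguments for uniqueness (see Lebowitz and Mazel, 1997).

Section 2 contains the set-up and the theorems. Section 3 constructs the new statistic, and Section 4 discusses its use and its limitations. The proofs are in Section 5.

## 2 Set-up and Main Results

### 2.1 Gibbs Families and the Model Selection Problem

Let $S$ be a set of $q\ge2$ gray levels, two of which are called $0$ and $1$, and let $\Omega=S^{\mathbb Z^d}$. We use the maximum norm on $\mathbb Z^d$ and the Euclidean norm on $\mathbb R^k$. For $f:\Omega\to\mathbb R^k$, put $\|f\|=\sup|f|$ and $f_i(x)=f((x_{i+j})_j)$. We call $f$ *local*, of range $R$, if it depends only on the sites of $[-R,R]^d$.

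For a real local function $\phi$, a finite set $\Lambda$, and $\xi\in\Omega$, the Gibbs distribution on configurations equal to $\xi$ off $\Lambda$ is
$$\gamma^\phi_\Lambda(x\mid\xi)\ \propto\ \exp\sum_i[\phi_i(x)-\phi_i(\xi)].$$
A Gibbs measure for $\phi$ is a probability measure on $\Omega$ with these conditional distributions. The *family* of a local statistic $f$ consists of the potentials $\theta\cdot f$, $\theta\in\mathbb R^k$.

Let $p_f(\theta)$ be the pressure of $\theta\cdot f$. Let $\lambda$ be the uniform product measure, and let $\mathcal R(f)$ be the compact convex set of means $P(f)$ over stationary measures $P$. We call $f$ *identifiable* if $\mathcal R(f)$ has non-empty interior.

We recall some standard facts (Ruelle, 1978; Georgii, 1988). If $W$ is a cube of side $L$, and $W^\circ$ is the set of its sites at distance more than $R$ from $W^c$, then
$$\Big|\log\sum_{x\in S^W}\exp\sum_{i\in W^\circ}\theta\cdot f_i(x)-L^dp_f(\theta)\Big|\le C|\theta|L^{d-1},\tag{2.1}$$
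where $C$ depends only on $d$, $R$, and $\|f\|$. This follows by tiling a large cube with copies of $W$. The variational principle gives
$$p_f(\theta)\ge\log q+\theta\cdot\lambda(f),\qquad p_f(\theta)\ge\max_{y\in\mathcal R(f)}\theta\cdot y.\tag{2.2}$$
An *automorphism* is a bijection $F$ of $\Omega$ that commutes with translations and is such that the coordinates of $F$ and $F^{-1}$ are local functions. Automorphisms preserve pressure: $p_{f\circ F}=p_f$.

If $f$ depends on at most $j$ sites and $\lambda(f)=0$, then for every finite $I$,
$$\log\lambda\Big(\exp\sum_{i\in I}t\cdot f_i\Big)\le\kappa|t|^2|I|,\qquad\kappa=j^2\|f\|^2/2.\tag{2.3}$$
To see this, split $I$ into $j^2$ classes of independent terms and apply the inequalities of Hölder and Hoeffding.

For model selection we take $d=2$ and use the formulation of Seymour and Ji (1996). An image $x(n)$ on the $n\times n$ square $\Lambda_n$ is extended periodically to $\tilde x$. Its feature average, and its likelihood in the family of a statistic $g$, are
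$$\bar f_n=n^{-2}\sum_{i\in\Lambda_n}f_i(\tilde x),\qquad \mathcal L_n(\theta)=\gamma^{\theta\cdot g}_{\Lambda_n}(\tilde x\mid\tilde x).$$

The candidate models are finitely many linear subspaces $\Theta_m\subset\mathbb R^k$, of dimensions $k_m$, one of which is $\mathbb R^k$. Model $m$ has prior weight $\alpha_m>0$ and a prior $\pi_m$ with a positive continuous density on $\Theta_m$. The Bayes procedure and BIC maximize, respectively,
$$E_m=\log\Big(\alpha_m\int\mathcal L_n\,d\pi_m\Big),\qquad Q_m=\max_{\theta\in\Theta_m,\ |\theta|\le\sqrt n}\log\mathcal L_n(\theta)-\frac{k_m}2\log|\Lambda_n|.$$
The restriction $|\theta|\le\sqrt n$ ensures that a fitted parameter exists for every image.

**Example 2.1** Take the Ising family, with gray levels $\pm1$ and $f(x)=(x_0,\ x_0(x_{e_1}+x_{e_2})/2)$. Let $n$ be even, and let the image be $+1$ on its left half and $-1$ on its right half. By symmetry the fitted external field is zero, while the fitted coupling tends to infinity with $n$. Every Gibbs measure of the fitted model is then a mixture of the two pure phases (Aizenman, 1980). Large samples have mean gray level near $1$ or near $-1$, although the data have mean $0$.

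### 2.2 Main Results

**Theorem 1** *Let $d\ge2$, let $f:\Omega\to\mathbb R^k$ be continuous, and let $\varepsilon>0$. There are an identifiable local statistic $g:\Omega\to\mathbb R^k$ with $\|g-f\|\le\varepsilon$, and constants $c,C>0$, such that the following hold for every $\theta\in\mathbb R^k$.*

*(a) For all finite $\Delta\subset\Lambda$, all events $A$ depending only on $\Delta$, and all $\xi,\xi'$,*
$$|\gamma_\Lambda^{\theta\cdot g}(A\mid\xi)-\gamma_\Lambda^{\theta\cdot g}(A\mid\xi')|\le C_\theta|\Delta|e^{-c\,\mathrm{dist}(\Delta,\Lambda^c)},$$
*where $C_\theta$ is bounded on bounded sets of parameters. In particular, $\theta\cdot g$ has a unique Gibbs measure $P_\theta$.*

*(b) If the real functions $\phi$ and $\psi$ depend only on the finite sets $\Delta$ and $\Delta'$, then*
$$|\mathrm{Cov}_{P_\theta}(\phi,\psi)|\le C\|\phi\|\,\|\psi\|\,|\Delta|e^{-c\,\mathrm{dist}(\Delta,\Delta')}.$$

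*(c) We have $\nabla p_g(\theta)=P_\theta(g)$, and this map is $C$-Lipschitz on all of $\mathbb R^k$.*

Property (a) is known as exponential weak mixing. The case $k=1$ is the density statement of the abstract. Taking the components of $f$ to be a basis of the real functions of range $R$ gives the following.

**Corollary** *For $d\ge2$, $R\ge0$, and $\varepsilon>0$, there is a linear map $\phi\mapsto\phi'$ from the potentials of range $R$ to local potentials such that $\|\phi'-\phi\|\le\varepsilon\|\phi\|$ and every $\phi'$ is exponentially weakly mixing.*

In the next two theorems $d=2$, and the likelihood is that of the statistic $g$ of Theorem 1. Theorem 2 assumes nothing about the origin of the image.

**Theorem 2** *There is a constant $C$ with the following property. Let $x(n)$ be any image, let $\hat\theta$ be the fitted parameter of the model chosen by BIC, and let $X$ have law $P_{\hat\theta}$. Then for every $n'\ge1$,*
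$$\mathbb E\,\Big|\frac1{|\Lambda_{n'}|}\sum_{i\in\Lambda_{n'}}f_i(X)-\bar f_n\Big|\le2\varepsilon+C\big(n^{-1/4}+1/n'\big).$$

**Theorem 3** *Let the images $x(n)$ be restrictions of a stationary ergodic field whose law $P$ has full support. Then, $P$-a.s., $E_m=Q_m+O(1)$ for every $m$.*

*Suppose further that $P=P_\theta$ for some $\theta\in\mathbb R^k$, and that among the candidates containing $\theta$ exactly one has the least dimension. Then both procedures choose that candidate with probability tending to one.*

## 3 Construction of the Statistic

We first build a statistic $u$ under which the rows of the image are independent and forget their boundary conditions uniformly in $\theta$. An automorphism then folds rows into cubes, so that $f$ after folding has nearly the same average as $u$ on typical configurations. Finally we correct $u$ on the atypical configurations.

**Lemma 1** *Let $f$ be local and identifiable.*

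*(i) For every $t\ne0$ there are configurations $x,x'$, differing only at the origin, with $\sum_it\cdot[f_i(x')-f_i(x)]>0$.*

*(ii) If $P$ is stationary, ergodic, and of full support, then $P(f)$ is interior to $\mathcal R(f)$.*

In proving Theorem 1 we may assume that $f$ is local, of range $R$. We may also assume that it is identifiable: choose $k+1$ distinct periodic orbits, and add a small local function that makes the averages over these orbits affinely independent. After centering and scaling, $\lambda(f)=0$ and $\|f\|\le1$. By Lemma 1, $\mathcal R(f)$ contains a ball of some radius $c_*>0$ about $0$. Hence
$$p_f(\theta)\ge\max(\log q,\ c_*|\theta|).\tag{3.1}$$

It suffices to construct $g$ with $\|g-f\|\le3\varepsilon$ for each $\varepsilon<c_*/3$. Such a $g$ is identifiable, because $\mathcal R(g)$ contains the ball of radius $c_*-3\varepsilon$.

Put $\kappa=(2R+1)^{2d}/2$ and $c_1=\varepsilon^2/(4k\kappa)$. Using (3.1), fix $0<\delta<\min(\varepsilon,c_*/2)$ so that
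$$\varepsilon\,[p_f(\theta)-\log q+c_1]\ge2\delta(1+|\theta|)\quad\text{for all }\theta.\tag{3.2}$$
The integers $a,s,N,r,B$ below are chosen large in that order. None of them depends on $\theta$.

### 3.1 Independent Rows

A *row* is a lattice line parallel to $e_1$. Choose $a>2R$ with $4dR/a\le\delta/4$, and put $\iota(j)=j_1+aj_2+\dots+a^{d-1}j_d$. Define
$$h(y)=f\big((y_{\iota(j)e_1})_{j\in\mathbb Z^d}\big).$$
This function depends on a single row. Since $\iota$ is injective on $[-R,R]^d$, we have $\lambda(h)=0$, and $h$ satisfies (2.3) with the same $\kappa$.

Let $Q$ be a cube whose side is a multiple of $a^d$. Partition it in two ways: into row segments of length $a^d$, and into cubes of side $a$. Pair the segments with the small cubes, and move the symbols of each segment into its cube by $\iota^{-1}$. This rearrangement of sites defines a permutation $\pi$ of $S^Q$. At sites more than $R$ from the complement of their small cube, the terms of $f$ and $h$ correspond exactly. Therefore
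$$\Big|\sum_{i\in Q}[f_i(x)-h_i(y)]\Big|\le\frac\delta4|Q|\quad\text{whenever }x_Q=\pi y_Q.\tag{3.3}$$
In particular, $|p_f(\theta)-p_h(\theta)|\le\delta|\theta|/4$.

For a word $z$ of length $j$, let $j\bar h(z)$ be the sum of those $h_i$ whose range along the row lies inside $z$. Let $s\ge2$, and let $\mathcal W$ be the set of words of length $N$ with no $s$ consecutive zeros. For $z\in\mathcal W$ put
$$\zeta(z)=\bar h(z)-|\mathcal W|^{-1}\sum_{z'\in\mathcal W}\bar h(z').$$
The two *codewords* with *payload* $z$ are
$$0^s\,101\,z\,1\qquad\text{and}\qquad0^s\,111\,z\,11,$$
of lengths $\ell=N+s+4$ and $\ell+1$. A codeword contains $0^s$ only at its start, ends with $1$, and announces its length in its prefix. Distinct occurrences of codewords in a row are therefore disjoint.

Define $u(y)=\zeta(z)$ if the origin is covered by a codeword with payload $z$ in its row, and $u(y)=0$ if it is covered by none.

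A *cut* of a pair $(y,y')$ is a site at which a codeword starts in both configurations. No codeword contains both a cut and the site to its left. This gives the following exchange property.

**(X)** *Exchanging $y$ and $y'$ along a row, from one cut up to the site preceding another, preserves the set of cuts and each sum $u_i(y)+u_i(y')$.*

**Lemma 2** *If $s$ and then $N$ are large, the following hold for all $\theta$.*

*(i) $\|u\|\le2$, $\lambda(u)=0$, and $p_u(\theta)\ge p_f(\theta)-\delta(1+|\theta|)$.*

*(ii) Put $T=2\ell^2$, $c_0=q^{-2T-1}$, and $I=[-T,T]e_1$. For every $\xi$ and every integer $|t|\le\ell$, a codeword starts at $te_1$ with $\gamma_I^{\theta\cdot u}(\cdot\mid\xi)$-probability at least $c_0$.*

*(iii) On a row interval, a change of boundary condition for $\theta\cdot u$ alters the law of a subinterval at distance $j$ from the ends by at most $Ce^{-cj}$ in total variation, with $c,C$ independent of $\theta$.*

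*(iv) Let $\nu_\theta$ be the product over rows of the unique one-dimensional Gibbs measure for $\theta\cdot u$. Then $|\nu_\theta(h-u)|\le\delta/2$.*

### 3.2 Folding

Applying $\pi$ on a fixed grid would destroy translation invariance. We let the configuration supply its own grid.

**Lemma 3** *There is an automorphism $F$ such that $v=f\circ F$ satisfies $|\nu_\theta(v-u)|\le\delta$ for all $\theta$.*

### 3.3 The Correction

Let $R_0$ be a common range of $u$ and $v$. From now on, interiors such as $W^\circ$ are taken with respect to $R_0$. Put $M=\lceil6d/\varepsilon\rceil$ and $L=MB$. The translates of $W=[0,L)^d$ are called *windows*.

Let $U$ and $V$ be the averages of $u_i$ and $v_i$ over $i\in W^\circ$. Define
$$w=\big[(1-\varepsilon)V\,\mathbf 1\{|V|>\varepsilon\}-U\big]\,\mathbf 1\{|U-V|>3\varepsilon\},$$
$$g=f+(U+w-V)\circ F^{-1}.\tag{3.4}$$
Then $w$ depends only on $W$, and $\|w\|\le3$. Moreover $g$ is local and $\|g-f\|\le3\varepsilon$. Since $U$ and $V$ are averages of translates of $u$ and $v$, the statistics $g\circ F$ and $u+w$ define the same Gibbs distributions.

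Shrinking $V$ toward $0$ makes the corrected windows unfavorable for all parameters at once.

**Lemma 4** *There is $\sigma>0$ such that, for all large $L$ and all $\theta$ and $\xi$,*
$$\gamma_W^{\theta\cdot u}\big(\exp\{(1+\sigma)L^d\,\theta\cdot w\}\mid\xi\big)\le2.$$

Partition $\mathbb Z^d$ into *blocks* $Bj+[0,B)^d$. The distance between two blocks is the distance between their indices $j$. The *strip* of a block consists of the first $\lfloor\sqrt B\rfloor$ sites of each of its rows, and the rest of the block is its *core*. A block is *good* for the pair $(y,y')$ if both conditions below hold, and *bad* otherwise.

- **(G1)** For both $y$ and $y'$, the sum of $v_i-u_i$ over the interior of the core has norm at most $2\varepsilon B^d$.
- **(G2)** Every row of the strip contains a cut.

For large $B$, goodness depends only on the pair inside the block. The interiors of the cores of the blocks contained in a window cover all but a fraction $d/M+o(1)$ of that window. Since $\|v-u\|\le3$ and $3d/M\le\varepsilon/2$, we obtain for large $B$:
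$$w_i(y)=w_i(y')=0\quad\text{if all blocks meeting }i+W\text{ are good}.\tag{3.5}$$

Let $\mathbb P$ be the product of two Gibbs distributions for $\theta\cdot(u+w)$ in $\Lambda$, with arbitrary boundary conditions. We allow $\Lambda=\mathbb Z^d$, in which case the factors are Gibbs measures. Put $D=2M+2$.

**Lemma 5** *There are constants $\chi_B$ and $C_B$, independent of $\theta$, with $\chi_B\to0$ as $B\to\infty$, for which the following holds. Let $A$ be a finite set of blocks such that all blocks within distance $M$ of $A$ lie in $\Lambda$. Then for every $j\ge0$,*
$$\mathbb P\big(\text{all blocks of }A\text{ are bad, and at most }j\text{ other blocks within distance }D\text{ of }A\text{ are bad}\big)\le\chi_B^{|A|}e^{C_B|\theta|j}.$$

## 4 Inference and Simulation in the New Family

Let $d=2$ and put $J_n=n^{-2}\log\mathcal L_n$. By (2.1), uniformly over images,
$$J_n(\theta)=\theta\cdot\bar g_n-p_g(\theta)+O(|\theta|/n).\tag{4.1}$$
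Seymour and Ji (1996) use their uniqueness and positivity assumptions to bound the Hessian of $J_n$. For the new family, such bounds hold on every compact set.

**Lemma 6** *For each compact set of parameters there are $c,C>0$ such that, on that set, the eigenvalues of $-\nabla^2J_n$ lie in $[c,C]$ for all large $n$ and all images.*

Two published theorems connect Theorem 1(a) with simulation. In the plane, exponential weak mixing implies strong mixing on squares, and a logarithmic Sobolev inequality for the continuous-time Gibbs sampler that is uniform over squares and boundary conditions (Martinelli, Olivieri, and Schonmann, 1994). In every dimension, it implies that $P_\theta$ is a finitary factor of an independent field (Spinka, 2020). Both conclusions thus hold at each parameter of the new family. Neither is used below.

Theorem 1 is an existence result. We give no useful bound on the range of $g$, and the constant $C_\theta$ and the relaxation time of the sampler may grow with $|\theta|$. The two families have close free energies, since $|p_g(\theta)-p_f(\theta)|\le\varepsilon|\theta|$, but their single-site conditional probabilities need not be close. There is therefore no conflict with the stability of low-temperature phases under small perturbations of fixed range.

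## 5 Proofs

**Proof of Lemma 1.** Suppose (i) fails for $t$. Then no change at one site, and hence no change at finitely many sites, alters the energy of $t\cdot f$. The sums of $t\cdot f_i$ over a large cube then agree for all configurations, up to boundary terms. So $t\cdot P(f)$ is the same for all stationary $P$, contrary to identifiability.

If (ii) fails, then $P$ maximizes the mean of $t\cdot f$ for some $t\neq0$. By (i), some pattern on $[-2R,2R]^d$ gains energy when its central symbol is changed. This pattern has positive frequency in a $P$-typical configuration. Make the change along a well-separated set of occurrences of positive lower density. Any limit of the empirical measures of the resulting configuration is stationary and has a larger mean, a contradiction. □

**Proof of Lemma 2.** Overwriting every $s$-th symbol with $1$ maps $S^j$ into the words without $0^s$. This map is at most $q^{j/s}$-to-one, and it changes $\bar h$ by at most $2(2R+1)^d/s$.

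Let $\mathcal A\subset S^j$ contain all words without $0^s$, so that $|\mathcal A|\ge q^{j-j/s}$. Jensen's inequality and (2.3) give
$$t\cdot\operatorname{avg}_{\mathcal A}\bar h\le s^{-1}\log q+\kappa|t|^2\quad\text{for all }t.$$
Optimizing over $t$,
$$|\operatorname{avg}_{\mathcal A}\bar h|\le\delta_s:=2\sqrt{\kappa s^{-1}\log q}.\tag{5.1}$$
In particular, $|\zeta-\bar h|\le\delta_s$ on $\mathcal W$.

(i) The bound on $\|u\|$ is clear. Under $\lambda$ all payloads are equally likely, so $\lambda(u)=0$. Restricting the partition function to concatenations of short codewords gives
$$\begin{aligned}\ell p_u(\theta)&\ge\log\sum_{z\in\mathcal W}e^{\ell\theta\cdot\zeta(z)}\\&\ge\log\sum_{z\in S^N}e^{N\theta\cdot\bar h(z)}-\frac Ns\log q-|\theta|\Big[N\delta_s+\frac{2N(2R+1)^d}s+2(s+4)\Big].\end{aligned}$$
By the one-dimensional form of (2.1), the logarithm of the last sum is at least $Np_h(\theta)-C_a|\theta|$. Also $0\le p_h(\theta)\le\log q+|\theta|$ and $p_h(\theta)\ge p_f(\theta)-\delta|\theta|/4$. The claim follows by taking $s$ and then $N$ large.

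(ii) Let $z_*$ maximize $\theta\cdot\zeta$. Since $\zeta$ has average zero, $\theta\cdot\zeta(z_*)\ge0$. Thus $\theta\cdot\zeta(z_*)$ is the largest value of $\theta\cdot u$.

Take a most probable filling of $I$, and keep any codewords that cross the ends of $I$. The rest of $I$ is an interval, which we split just before $te_1$ into two pieces. Each piece has length at least $\ell^2$, so it can be tiled by the two codewords with payload $z_*$.

After this replacement every site of $I$ is covered, so no further codeword crosses an end of $I$. No value $\theta\cdot u_i$ has decreased. The new filling is therefore also most probable, and has probability at least $q^{-|I|}=c_0$.

(iii) Take independent samples under the two boundary conditions. By (ii), the center of an interval of length $2T+1$ is a cut with conditional probability at least $c_0^2$, whatever the values outside that interval. So there are cuts on both sides of the subinterval, except with probability $Ce^{-cj}$. On that event, exchange the samples between the nearest such cuts. By (X) this is a measure-preserving involution, which proves (iii).

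(iv) Condition on the positions and contents of all codewords in a row. Each gap between consecutive codewords is then uniformly distributed over the words of its length that contain no codeword. By (5.1), the conditional mean of $\bar h$ on a gap has norm at most $\delta_s$, while $u=0$ there. On a payload, $|\zeta-\bar h|\le\delta_s$.

The remaining terms come from prefixes, suffixes, and the ends of gaps and payloads. There are at most $C_{a,s}$ of them per codeword, and codewords start with frequency at most $1/N$. Averaging along the row gives $|\nu_\theta(h-u)|\le\delta_s+C_{a,s}/N$. □

**Proof of Lemma 3.** All probabilities refer to $\nu_\theta$, and all estimates are uniform in $\theta$. Put $K=a^dr^2$ and $\rho=r^3$.

*Step 1: Markers.* Apply Lemma 2(ii) with $t=0$ and $t=-s$. Given everything outside $i+[-T,T]e_1$, each of the values $0$ and $1$ has probability at least $c_0$ at $i$. Among any $r$ sites we can choose at least $r/(2T+1)$, no two of which are in the same row and within distance $T$. Hence
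$$\nu_\theta(r\text{ given distinct sites all carry }1)\le(1-c_0)^{r/(2T+1)}.\tag{5.2}$$

A *marker* at $i$ is a segment $\{i+je_2:0\le j<r\}$ filled with ones. Call $i$ a *center* if there is a marker at $i$ and none at any lexicographically earlier site within distance $\rho$. Distinct centers are more than $\rho$ apart.

A marker at $0$ has probability at least $c_0^r$. Given that marker, a marker at a site $j$ with $|j|>r+T$ has probability at most $(1-c_0)^r$. So, for large $r$, with probability at least $c_0^r/2$ there is a marker at $0$ and none with $r+T<|j|\le r+T+\rho$. In that case the earliest marker in $[-r-T,r+T]^d$ is a center.

Distant translates of this event in the direction $e_2$ are independent. We can therefore choose $R_1\ge\rho$ so that, with probability at least $1-1/r$, some center lies within Euclidean distance $R_1-\sqrt d$ of the origin.

*Step 2: Tiles.* The *cell* of a center $i$ is the set of points of $\mathbb R^d$ at Euclidean distance less than $R_1$ from $i$ and strictly closer to $i$ than to any other center. The cells are disjoint and convex, and each contains the open ball of radius $\rho/2$ about its center. Their union has expected volume fraction at least $1-1/r$.

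Consider the real cubes $i+(K+2r)j+[-r,K+r)^d$, $j\in\mathbb Z^d$. Whenever such a cube lies in the cell of $i$, call the lattice cube $i+(K+2r)j+[0,K)^d$ a *tile*.

Shrink a cell about its center by the factor $1-3\sqrt d(K+2r)/\rho$. By convexity, every one of these real cubes that meets the shrunken cell lies in the original cell. Since $r/K\to0$ and $K/\rho\to0$, the number of sites in the tiles of a cell is at least $1-o(1)$ times its volume. Cells have bounded diameter, so stationarity shows that the origin lies in a tile with probability $1-o(1)$ as $r\to\infty$.

*Step 3: The map.* Given $y$ and a tile $Q$, call $z\in S^Q$ *clean* if no marker meets $Q$ after $y_Q$ is replaced by $z$. A segment of $r$ sites meets at most one tile. So the set of clean patterns depends only on symbols outside all tiles.

The restriction of $\pi$ to $\{z:z\text{ and }\pi z\text{ are clean}\}$ is injective. Extend it to a permutation of the clean patterns, by a fixed rule that depends only on the set of clean patterns in coordinates relative to $Q$. Let the permutation fix all other patterns. Define $F$ by applying these permutations in all tiles simultaneously.

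This operation neither creates nor destroys a marker. It therefore preserves the centers, the tiles, and the sets of clean patterns, and it is undone by the inverse permutations. All the rules are local and commute with translations, so $F$ is an automorphism.

Call a tile *folded* if $y_Q$ and $\pi y_Q$ are both clean. There are $K^d$ cubes of side $K$ containing the origin, and at most $(K+r)^d$ possible markers meet each of them. Since $\pi$ only rearranges sites, (5.2) applies to each possible marker both before and after $\pi$. The origin thus lies in an unfolded tile with probability at most
$$2K^d(K+r)^d(1-c_0)^{r/(2T+1)}=o(1).$$
On folded tiles, (3.3) applies with $x=Fy$. Averaging over a large cube gives $|\nu_\theta(v-h)|\le\delta/4+o(1)$. Take $r$ large and use Lemma 2(iv). □

**Proof of Lemma 4.** In this proof, constants depend on neither $L$ nor $\theta$. Let $\mathcal A=\{|U-V|>3\varepsilon\}\subset S^W$. By (2.1),
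$$\gamma_W^{\theta\cdot u}(y\mid\xi)\le\exp\{L^d[\theta\cdot U(y)-p_u(\theta)]+C|\theta|L^{d-1}\}.$$
Consequently
$$\gamma_W^{\theta\cdot u}\big(e^{L^d\theta\cdot w}\mathbf 1_{\mathcal A}\mid\xi\big)\le e^{-L^dp_u(\theta)+C|\theta|L^{d-1}}\big(|\mathcal A|+Z\big),\qquad Z=\sum_{y:\,|V(y)|>\varepsilon}e^{(1-\varepsilon)L^d\theta\cdot V(y)}.\tag{5.3}$$

Since $\nu_0=\lambda$, Lemma 3 gives $|\lambda(v-u)|\le\varepsilon$. Applying (2.3) to $v-u-\lambda(v-u)$, we find $c_2>0$ such that $|\mathcal A|\le\exp\{L^d(\log q-c_2)\}$ for large $L$. By (2.2), (3.1), and Lemma 2(i), we have $p_u(\theta)\ge\max(\log q,\ c_*|\theta|/2-\delta)$. Hence, for some $c_3>0$,
$$\log q-c_2\le p_u(\theta)-c_3(1+|\theta|).$$

Next, $p_v(t)=p_f(t)\le\log q+\kappa|t|^2$. Chernoff's bound for each coordinate of $V$, together with (2.1), gives
$$\#\{y\in S^W:|V(y)|>\varepsilon\}\le\exp\{L^d(\log q-c_1)+CL^{d-1}\}.$$
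Note that $c_1$ does not depend on $F$. Hölder's inequality and (2.1) now yield
$$\log Z\le L^d\big[(1-\varepsilon)p_f(\theta)+\varepsilon(\log q-c_1)\big]+C(1+|\theta|)L^{d-1}.$$
By (3.2), the bracket is at most $p_f(\theta)-2\delta(1+|\theta|)$. By Lemma 2(i), this is at most $p_u(\theta)-\delta(1+|\theta|)$.

Thus there is $c_4>0$ such that (5.3) is at most $\exp\{-c_4(1+|\theta|)L^d\}$ for all large $L$ and all $\theta$. Take $\sigma=c_4/3$. As $\|w\|\le3$, the set $\mathcal A$ contributes at most $1$ to the expectation in the lemma. Off $\mathcal A$, the integrand equals $1$. □

**Proof of Lemma 5.** Consider a single block under two independent Gibbs distributions for $\theta\cdot u$ in that block. Let $\beta_B$ be the supremum, over $\theta$ and over both boundary conditions, of the probability that the block is bad. We claim that $\beta_B\to0$.

By Lemma 2(ii), (G2) fails with probability at most $CB^{d-1}e^{-c\sqrt B}$. By Lemma 2(iii) and Lemma 3, the mean of each sum in (G1) has norm at most $(\varepsilon+o(1))B^d$. The rows are independent, so terms whose second coordinates differ by more than $2R_0$ are independent. The variance of each sum is thus $O(B^{2d-1})$. These estimates are uniform in $\theta$ and the boundary conditions, and Chebyshev's inequality proves the claim.

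Let $A^+$ be the union of the blocks within distance $M$ of $A$, and condition on the pair outside $A^+$. We may assume that at most $j$ bad blocks outside $A^+$ lie within distance $D$ of $A$. The conditional law is proportional to $e^H\,d\mathbb Q$. Here $\mathbb Q$ is the product of the two Gibbs distributions for $\theta\cdot u$ in $A^+$, and
$$H=\sum_{i:\ i+W\text{ meets }A^+}\theta\cdot[w_i(y)+w_i(y')].$$
Let $H'$ be the part of this sum over the windows contained in $A^+$.

Blocks meeting a common window are within distance $M$ of one another. So windows meeting $A$ are contained in $A^+$, and windows meeting $A^+$ meet only blocks within distance $D$ of $A$. Each block meets at most $(2L)^d$ windows. Put $\eta=6(2L)^d|\theta|j$. By (3.5):

- on the event in the lemma, $H\le H'+\eta$;
- on the event that all blocks of $A^+$ are good, $H\ge-\eta$.

By successive conditioning, the second event has $\mathbb Q$-probability at least $(1-\beta_B)^{(2M+1)^d|A|}$. Likewise, all blocks of $A$ are bad with $\mathbb Q$-probability at most $\beta_B^{|A|}$.

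Split the windows in $H'$ into $L^d$ classes according to $i$ modulo $L$. Windows of one class are disjoint, so Lemma 4 can be applied to them one at a time, in both copies. Hölder's inequality over the classes gives
$$\mathbb Q\big(e^{(1+\sigma)H'}\big)\le4^{|A^+|/L^d}\le4^{3^d|A|},$$
where $|A^+|$ counts sites. A second application of Hölder's inequality bounds the conditional probability of the event in the lemma by
$$e^{2\eta}\Big[4^{3^d}\,\beta_B^{\sigma/(1+\sigma)}\,(1-\beta_B)^{-(2M+1)^d}\Big]^{|A|}.$$
Neither $M$ nor $\sigma$ depends on $B$, so the bracket tends to zero. □

**Proof of Theorem 1.** Steps 1 and 2 prove (a) and (b) for the statistic $u+w$. Step 3 transfers them to $g$, and Step 4 proves (c).

*Step 1: Bad clusters are small.* Call two blocks adjacent if their distance is at most $D$. A *cluster* is a connected component of bad blocks. At most $(2D+1)^{2dj}$ connected sets of $j$ blocks contain a given block. Fix $B$ so large that all the preceding statements hold and $(2D+1)^{2d}\chi_B\le e^{-2}$.

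Let $b$ be a block such that all blocks within distance $(l+1)D$ of $b$ lie in $\Lambda$. Suppose that the cluster of $b$ reaches distance $lD$ from $b$. Let $A_j$ be the ball of radius $j$ about $b$ in the graph metric of the cluster. For $j\le l$,
$$j<|A_j|\le(2lD+1)^d,$$
and the other bad blocks within distance $D$ of $A_j$ are exactly those of $A_{j+1}\setminus A_j$.

Put $t=1/(1+C_B|\theta|)$. There is $l_0(\theta)$, bounded on bounded sets, such that $(1+t)^{\lfloor l/2\rfloor}>(2lD+1)^d$ for all $l\ge l_0(\theta)$. For such $l$, some $j\in[l/2,l)$ must satisfy $|A_{j+1}\setminus A_j|\le t|A_j|$. We sum the bound of Lemma 5 over the possible sets $A_j$. Since $C_B|\theta|t\le1$, this gives
$$\mathbb P(\text{the cluster of }b\text{ reaches distance }lD)\le\sum_{j\ge l/2}e^{-j}\le2e^{-l/2},\qquad l\ge l_0(\theta).\tag{5.4}$$

When $\Lambda=\mathbb Z^d$, (5.4) shows that all clusters are a.s. finite. We may then apply Lemma 5 to the whole cluster, which has no other bad block within distance $D$. The factor involving $\theta$ disappears. Thus in infinite volume (5.4) holds for all $l\ge1$ and all $\theta$.

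*Step 2: The exchange.* Let $\mathcal D_0$ consist of the blocks meeting $\Delta$, together with all clusters that come within distance $D$ of these blocks. Every block at distance $1,\dots,D$ from $\mathcal D_0$ is good. Suppose that $\mathcal D_0$ is finite, and let $\mathcal D$ be the union of the blocks within distance $M+1$ of it.

Take a maximal row interval in $\mathcal D$. Its first block is at distance $M+1$ from $\mathcal D_0$, and the block following its right end is at distance $M+2$. Both are good. Move the left end of the interval to the first cut of that row in the former block. Move the right end to the site preceding the first cut of that row in the latter block. Let $\Sigma$ be the union of the intervals so obtained. It contains every block within distance $M$ of $\mathcal D_0$, and it meets only blocks within distance $M+2$.

Exchange $y$ and $y'$ on $\Sigma$. By (X), the cuts and the sums $u_i(y)+u_i(y')$ are preserved. Each core is exchanged entirely or not at all, so the set of good blocks is preserved. Hence $\Sigma$ is preserved, and the exchange is an involution.

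The sums $w_i(y)+w_i(y')$ are also preserved. This is clear for windows inside $\Sigma$ or disjoint from it. Any other window meets only blocks at distance between $1$ and $2M+2=D$ from $\mathcal D_0$. By (3.5), its terms vanish both before and after the exchange.

For finite $\Lambda$, let $\mathcal E$ be the event that $\mathcal D_0$ is finite and $\Sigma\subset\Lambda$. The exchange preserves $\mathbb P$ on $\mathcal E$, and it interchanges $y_\Delta$ and $y'_\Delta$. The difference in (a) is therefore at most $\mathbb P(\mathcal E^c)$. On $\mathcal E^c$, one of at most $(2D+1)^d|\Delta|$ blocks near $\Delta$ has a cluster reaching distance $\mathrm{dist}(\Delta,\Lambda^c)/B-C$. So (5.4) proves (a), with the distances for which $l<l_0(\theta)$ absorbed in $C_\theta$.

For (b), take two independent samples from the Gibbs measure and write
$$\mathrm{Cov}(\phi,\psi)=\tfrac12\,\mathbb E\big[(\phi(y)-\phi(y'))(\psi(y)-\psi(y'))\big].$$
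Define $\mathcal E$ using the set $\Lambda$ of sites at distance less than $\mathrm{dist}(\Delta,\Delta')$ from $\Delta$, and condition on the pair outside $\Lambda$. On $\mathcal E$, the exchange reverses the sign of the integrand. Hence $|\mathrm{Cov}(\phi,\psi)|\le2\|\phi\|\|\psi\|\,\mathbb P(\mathcal E^c)$. The infinite-volume form of (5.4) gives (b), with constants free of $\theta$.

*Step 3: Return to $g$.* Let $R_F$ be a common range of $F$ and $F^{-1}$. Let $x$ have law $\gamma_\Lambda^{\theta\cdot g}(\cdot\mid\xi)$, and put $y=F^{-1}x$. Changing $y$ in
$$\Lambda^-=\{i:\mathrm{dist}(i,\Lambda^c)>R_F\}$$
changes $x$ only in $\Lambda$. Given its values off $\Lambda^-$, the field $y$ therefore has the Gibbs distribution in $\Lambda^-$ for $\theta\cdot g\circ F$, which is that for $\theta\cdot(u+w)$.

Now $x_\Delta$ is determined by $y$ on the $R_F$-neighborhood of $\Delta$, so (a) passes to $g$ with new constants. The same argument shows that $F^{-1}$ maps $P_\theta$ to the Gibbs measure for $\theta\cdot(u+w)$. Hence (b) passes to $g$ as well.

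*Step 4: The pressure.* Uniqueness of the Gibbs measure implies that $p_g$ is differentiable, with gradient $P_\theta(g)$ (Ruelle, 1978).

Let $\Lambda$ be a cube centered at $0$. The derivative of $\gamma^{\theta\cdot g}_\Lambda(g\mid\xi)$ in $\theta$ is the sum over $j$ of the covariance matrices of $g_0$ and $g_j$ under that distribution. Condition outside the largest centered cube in $\Lambda$ that avoids the range of $g_j$. By (a), the $j$-th term is $O(C_\theta e^{-c|j|})$, uniformly in $\Lambda$.

Integrate along a segment of parameters and let $\Lambda\uparrow\mathbb Z^d$. By dominated convergence, the increments of $P_\theta(g)$ are integrals of $\sum_j\mathrm{Cov}_{P_\theta}(g_0,g_j)$. By (b), this matrix is bounded uniformly on $\mathbb R^k$. □

**Proof of Theorem 2.** Put $J(\theta)=\theta\cdot\bar g_n-p_g(\theta)$. This function is concave, and its gradient $\bar g_n-P_\theta(g)$ is $C$-Lipschitz. Since $\tilde x$ is periodic, $\bar g_n\in\mathcal R(g)$, so $J\le0$ by (2.2). Also $J(0)=-\log q$.

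Let $\theta^*$ maximize $J$ on the ball $|\theta|\le\sqrt n$. Either $\nabla J(\theta^*)=0$, or $|\theta^*|=\sqrt n$ and $\nabla J(\theta^*)$ is a positive multiple of $\theta^*$. In both cases, concavity gives
$$\sqrt n\,|\nabla J(\theta^*)|\le J(\theta^*)-J(0)\le\log q.$$

The full family is a candidate, so $J_n(\hat\theta)\ge J_n(\theta^*)-kn^{-2}\log n$. By (4.1), $J(\theta^*)-J(\hat\theta)=O(n^{-1/2})$, uniformly over images. The standard inequality for concave functions with Lipschitz gradient gives
$$|\nabla J(\hat\theta)-\nabla J(\theta^*)|^2\le2C\big[J(\theta^*)-J(\hat\theta)+\nabla J(\theta^*)\cdot(\hat\theta-\theta^*)\big].$$
The last inner product is non-positive, by the choice of $\theta^*$. Hence $|P_{\hat\theta}(g)-\bar g_n|=O(n^{-1/4})$.

By Theorem 1(b), the average of $g_i(X)$ over $\Lambda_{n'}$ has variance $O(1/n'^2)$, uniformly in $\hat\theta$. Replacing $g$ by $f$ in the two averages costs at most $2\varepsilon$. □

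**Proof of Lemma 6.** Let $R_g$ be the range of $g$, and let $G$ be the sum of $g_i$ over the sites within distance $R_g$ of $\Lambda_n$. Then $-n^2\nabla^2J_n(\theta)$ is the covariance matrix of $G$ under $\gamma^{\theta\cdot g}_{\Lambda_n}(\cdot\mid\tilde x)$.

Write $d_i=\mathrm{dist}(i,\Lambda_n^c)$, and suppose that $d_i\ge d_j$. Condition outside the square about $i$ of radius $\min(d_i,|i-j|)-R_g-1$, and apply Theorem 1(a). This gives
$$|\mathrm{Cov}(g_i,g_j)|\le Ce^{-c\min(d_i,|i-j|)}\le Ce^{-c|i-j|}+Ce^{-c(d_i+d_j)/2}.$$
In the plane, each of the last two terms sums to $O(n^2)$. This is the upper bound.

For the lower bound, place at least $cn^2$ squares of side $4R_g+1$ in $\Lambda_n$, at mutual distances greater than $2R_g$. Condition on all other sites. The squares become independent, $G$ splits into a sum over them, and each pattern on a square has probability bounded below.

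Let $t$ be a unit vector. By Lemma 1(i), two patterns on each square give values of $t\cdot G$ that differ by a positive amount. By compactness, this amount can be bounded below uniformly in $t$. The conditional variance of $t\cdot G$, and hence its variance, is at least a constant times $n^2$. □

**Proof of Theorem 3.** By the ergodic theorem, $\bar g_n\to P(g)$ a.s. By Lemma 1(ii), this limit is interior to $\mathcal R(g)$. It follows from (2.2) and (4.1) that, for large $n$, $J_n(\theta')\le-c|\theta'|$ for all $\theta'$. Since $J_n(0)=-\log q$, the maximizer $\hat\theta_m$ of $J_n$ on $\Theta_m$ eventually lies in a fixed ball. The restriction to the ball of radius $\sqrt n$ is then inactive.

We now use Laplace's method, as in Seymour and Ji (1996). For $\theta'\in\Theta_m$ with $|\theta'-\hat\theta_m|\le1$, Lemma 6 gives
$$\tfrac c2|\theta'-\hat\theta_m|^2\le J_n(\hat\theta_m)-J_n(\theta')\le\tfrac C2|\theta'-\hat\theta_m|^2.$$
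By concavity, the difference is at least $c/2$ on the rest of $\Theta_m$. The prior density is bounded above and away from zero on compact sets. So $\int\mathcal L_n\,d\pi_m$ lies between two constant multiples of $n^{-k_m}\mathcal L_n(\hat\theta_m)$, which proves that $E_m=Q_m+O(1)$.

Now let $P=P_\theta$, which is stationary, ergodic, and of full support. Periodization changes $G$ by $O(n)$, so Theorem 1(b) gives $G(\tilde x)=n^2P_\theta(g)+O_P(n)$. By Theorem 1(a), the mean of $G$ under any boundary condition is $n^2P_\theta(g)+O(n)$. Hence $\nabla J_n(\theta)=O_P(1/n)$.

By Lemma 6, with probability tending to one,
$$J_n(\hat\theta_m)-J_n(\theta)\le|\nabla J_n(\theta)|\,|\hat\theta_m-\theta|-\tfrac c2|\hat\theta_m-\theta|^2\quad\text{for every }m.$$
If $\theta\in\Theta_m$, the left side is non-negative, and we obtain
$$Q_m=\log\mathcal L_n(\theta)-k_m\log n+O_P(1).$$
If $\theta\notin\Theta_m$, then $|\hat\theta_m-\theta|$ is bounded away from zero. In that case $Q_m\le\log\mathcal L_n(\theta)-c'n^2$ for some $c'>0$, with probability tending to one.

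The criterion of the candidate of least dimension containing $\theta$ therefore exceeds all the others by an amount that tends to infinity in probability. Since $E_m=Q_m+O(1)$, the Bayes procedure makes the same choice. □
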